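# Seeding Competing Products with Random Thresholds: A Characterization of Submodularity and Two Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of seeds for one of $k\ge2$ competing products in the threshold model of Apt and Markakis, with random thresholds. All products are offered to all nodes and share the edge weights. Adoption proceeds in rounds, and ties are broken by a fixed order. The nodes draw their threshold vectors independently from a law on $(0,1]^k$.

We determine all laws for which the expected spread of every product is submodular in every network. For $k\ge3$ these are exactly the $\ell_1$-symmetric laws, in which a random total resistance is split uniformly at random among the products. For $k=2$ a third-order inequality has to be added.

We then prove two dichotomies for networks with $n$ nodes. First, let each threshold be uniform on $(0,1]$. If $\theta_s=1-\theta_t$ almost surely for every rival $s$, then seeding product $t$ admits a $(1-1/e-\varepsilon)$-approximation. For every other joint law it is NP-hard to approximate within $n^{1/5-\varepsilon}$. Second, let $k\ge3$ and take a class of laws closed under halving and under conditioning on past exposure. Either all its laws are $\ell_1$-symmetric and, given samples of the thresholds, every product admits a $(1-1/e-\varepsilon)$-approximation, or for some product approximation within $n^{1-\varepsilon}$ is NP-hard.

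## 1 Introduction

### 1.1 Background

A firm that markets a product over a social network has to select a few initial adopters, called *seeds*. Kempe, Kleinberg and Tardos [10] studied this problem in the threshold model of Granovetter [8]. With fixed thresholds it is essentially inapproximable. With uniformly random thresholds, that is, in the *linear threshold model*, the expected spread is a submodular function of the seed set. The greedy algorithm then achieves the ratio $1-1/e-\varepsilon$. Their proof represents the diffusion as reachability in a random graph of *live edges*.

For a single product the scope of this approach is well understood. Mossel and Roch [15] proved that the spread is submodular whenever the adoption probability of each node is a monotone submodular function of its set of adopting neighbours. A live-edge representation requires more, namely differences of alternating sign in all orders [17]. Chen [5] recently proved that alternation up to any given order passes from the nodes to the spread, as conjectured in [6]. Hardness results for non-submodular nodes appear in [12, 18].

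Much less is known when products compete. Submodularity has been established for particular models, including extensions of the independent cascade model [2, 4], the $K$-LT model [13] and the random pick model [20]. Chen and Zhang [7] determined the parameters for which it holds in the comparative independent cascade model. Borodin, Filmus and Oren [3] showed that it fails in several natural threshold models. They also proved a square-root inapproximability bound for a model in which each product has its own edge weights. A similar model was used in [9] to study the blocking of a rival.

Apt and Markakis [1] introduced a model in which the edge weights are common to all products and each node has one threshold per product. Their paper ends with the problem of choosing seeds for one product, under random thresholds, when the seeds of its rivals are given. They observe that the techniques of [10] mostly do not apply, and they ask for progress in the case of multiple products.

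### 1.2 Contributions

With several products a node has a vector of thresholds, so one has to decide how its coordinates depend on each other. We treat the joint law of this vector as the parameter of the problem. Throughout, all products are offered to all nodes, different nodes have independent threshold vectors, adoption proceeds in rounds, and ties are broken by a fixed order of the products.

Call a law *$\ell_1$-symmetric* if the probability that a node resists all products depends only on the total weight of its adopting neighbours. In the first part of the paper (Sections 3 and 4) we prove the following characterization.

- For $k\ge3$ products, the spread of every product is submodular in every network iff the law is $\ell_1$-symmetric.
- For two products, the same holds iff the law is $\ell_1$-symmetric and satisfies a third-order inequality.

This is a counterpart for competing products of the theorem of Mossel and Roch, and it covers laws with no live-edge representation. The proof of sufficiency uses signed mixtures of live-edge graphs. This device is in the spirit of [17, 5], and we claim no novelty for it. What we add is that the complete histories of any three competitive runs, including their times and products, receive nonnegative joint weight.

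Failure of submodularity does not by itself exclude good algorithms. In the second part (Sections 5 and 6) we exclude them in two settings.

- Suppose that each product on its own follows the linear threshold model. If no rival can take from product $t$ a node that $t$ would otherwise win, then the greedy guarantee holds for $t$. For every other joint law, seeding $t$ is NP-hard to approximate within $n^{1/5-\varepsilon}$, even in equitable acyclic networks. In particular, both independent thresholds and a single common threshold lead to hard problems.
- Suppose that $k\ge3$ and that the admissible laws are closed under halving and under conditioning on past exposure. Then a single law that is not $\ell_1$-symmetric changes the approximation ratio of some product from $1-1/e-\varepsilon$ to NP-hardness within $n^{1-\varepsilon}$.

Unlike the reduction of [3], both reductions use the same edge weights for all products, and the same law at all nodes.

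## 2 Preliminaries

Let $G=(V,E,w)$ be a directed graph with $n$ nodes, no self-loops and nonnegative weights. We write $N(i)$ for the set of **neighbours** of $i$, the nodes with an edge to $i$. For $Y\subseteq N(i)$ put $w_i(Y)=\sum_{j\in Y}w_{ji}$. We assume that $w_i(N(i))\le1$. As in [1], the network is **equitable** if $w_{ji}=1/|N(i)|$ for all edges.

The set of products is $P=\{1,\dots,k\}$, where $k\ge2$. A **law** is a probability distribution on $(0,1]^k$. Each node $i$ draws a vector $\theta(i,\cdot)$ of thresholds from its law, independently of the other nodes.

A **seeding** is a tuple $X=(X_1,\dots,X_k)$ of sets of nodes. It determines the following **run**.

- In round $0$ each seed $i$ adopts the least $t$ such that $i\in X_t$.
- In round $r\ge1$ each node $i$ that has not yet adopted computes, for every $t$, the total weight $x_t$ of its neighbours that adopted $t$ in earlier rounds. If $x_t\ge\theta(i,t)$ for some $t$, it adopts the least such $t$.

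Adoptions are final. So a run is a sequence of fast reductions in the sense of [1], with a fixed rule for ties. We follow [10] in letting a node without neighbours adopt only when it is a seed.

A **copy** of a node $j$ is a node whose only incoming edge comes from $j$ and has weight $1$. Unless it is a seed, it adopts the product of $j$ one round after $j$.

The **spread** $\sigma_t(X)$ is the expected number of nodes that adopt $t$. Once $t$ is fixed, $X+S$ denotes $X$ with $X_t$ replaced by $X_t\cup S$. We study the following problem.

**SEEDING$(t)$:** Given a network, a seeding $X$ and a budget $K$, find a set $S$ of at most $K$ unseeded nodes that maximizes $\sigma_t(X+S)$.

For $x\in[0,\infty)^k$ let $|x|=\sum_t x_t$, and let $e_t$ be the $t$th unit vector. The **survival function** of a law is
$$\bar F(x)=\Pr[\theta>x],$$
where $\theta$ is drawn from the law and $\theta>x$ means that $\theta_t>x_t$ for all $t$.

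**Definition 2.1.**

- A law is **$\ell_1$-symmetric** if $\bar F(x)=\varphi(|x|)$ for all $x$ and some function $\varphi$, called its **generator**.
- A generator $\varphi$ is **$q$-monotone** if
$$\sum_{I\subseteq\{1,\dots,j\}}(-1)^{|I|}\,\varphi\Big(a+\sum_{l\in I}w_l\Big)\ \ge\ 0 \tag{1}$$
for all $j\le q$ and all $a,w_1,\dots,w_j\ge0$ whose sum is at most $1$. □

These laws are familiar from the theory of Archimedean copulas. A law is $\ell_1$-symmetric iff it is the law of $\rho U$, where $U$ is uniform on the simplex $\{x\ge0:|x|=1\}$ and $\rho$ is an independent positive random variable [14]. One may view $\rho$ as the total resistance of a node and $U$ as its taste. Our proofs do not use this representation.

**Example 2.2.**

(a) Independent uniform thresholds have $\bar F(x)=\prod_t(1-x_t)$ on $[0,1]^k$. A single uniform threshold used for all products, called *product independent* in [1], has $\bar F(x)=1-\max_t x_t$. Neither law is $\ell_1$-symmetric.

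(b) Let $k=2$, let $\theta_1$ be uniform and let $\theta_2=1-\theta_1$. This law is $\ell_1$-symmetric, with $\varphi(a)=1-a$ on $[0,1]$. Up to tie-breaking it yields the two-product model of [13].

(c) For a real $p>k-1$, take the density proportional to $(1-|\theta|)^{p-k}$ on $\{\theta>0:|\theta|<1\}$. A change of scale shows that this law is $\ell_1$-symmetric, with $\varphi(a)=(1-a)^p$ on $[0,1]$. For $k=2$ and $p=3/2$ the third derivative of $\varphi$ is positive, so $\varphi$ is not 3-monotone. □

## 3 Symmetric thresholds

We begin with the positive result. In this section different nodes may have different laws.

**Theorem 3.1.** *Suppose that each node $i$ has an $\ell_1$-symmetric law, with generator $\varphi_i$. Fix a seeding $X$ and a product $t$.*

*(i) The function $S\mapsto\sigma_t(X+S)$ is nondecreasing. For $s\ne t$ the function $S\mapsto\sigma_s(X+S)$ is nonincreasing.*

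*(ii) If $k\ge3$, or if all $\varphi_i$ are 3-monotone, then the first function is submodular and the others are supermodular.*

The proof relies on three lemmas. The first is standard, see [14].

**Lemma 3.2.** *The generator of an $\ell_1$-symmetric law on $k$ products is $k$-monotone.*

**Proof.** Let $j\le k$ and $x=ae_1$. By inclusion–exclusion, the probability that $\theta>x$ and $\theta_l\le x_l+w_l$ for $l=1,\dots,j$ equals
$$\sum_{I\subseteq\{1,\dots,j\}}(-1)^{|I|}\,\bar F\Big(x+\sum_{l\in I}w_le_l\Big).$$
This is the left-hand side of (1). □

A **history** is a map $H$ that assigns to each node either a pair $(r,t)$, meaning that it adopts $t$ in round $r$, or the symbol $\infty$, meaning that it never adopts. We order the pairs lexicographically and put $\infty$ last. We also set $(r,t)+1=(r+1,t)$ and $\infty+1=\infty$. A history **agrees** with $X$ if its adoptions in round $0$ are exactly those prescribed by $X$. Define
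$$B_i(H)=\{j\in N(i):H(j)+1<H(i)\},\qquad C_i(H)=\{j\in N(i):H(j)+1\le H(i)\}.$$

A **live-edge graph** $R$ consists of a set $R_i\subseteq N(i)$ for each node $i$. Let $d_R$ denote distance along the edges $j\to i$ with $j\in R_i$. Given a seeding $X$, define the history
$$H^R_X(i)=\min\{(d_R(X_t,i),t): t\in P,\ d_R(X_t,i)<\infty\}, \tag{2}$$
where the minimum of the empty set is $\infty$.

This history agrees with $X$, and it satisfies $H(i)=\min_{j\in R_i}H(j)+1$ at every unseeded node. By induction on the rounds, it is the only history with these two properties. So if $H$ agrees with $X$, then $H^R_X=H$ iff for every unseeded node $i$
$$R_i\cap B_i(H)=\emptyset,\quad\text{and}\quad R_i\cap C_i(H)\ne\emptyset\ \text{ if } H(i)\ne\infty. \tag{3}$$

By Möbius inversion there are unique real numbers $\lambda_i(T)$, for $T\subseteq N(i)$, such that
$$\sum_{T:\,T\cap Y=\emptyset}\lambda_i(T)=\varphi_i(w_i(Y))\qquad\text{for all }Y\subseteq N(i). \tag{4}$$
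They sum to $\varphi_i(0)=1$, but some may be negative. We give $R$ the **weight** $\lambda(R)=\prod_i\lambda_i(R_i)$, and extend $\lambda$ additively to sets of live-edge graphs.

**Lemma 3.3.** *The probability that the run from $X$ has history $H$ equals $\lambda\{R:H^R_X=H\}$.*

**Proof.** We may assume that $H$ agrees with $X$, since otherwise both quantities are $0$. By induction on the rounds, the run has history $H$ iff each unseeded node $i$ responds with $H(i)$ when its neighbours behave as in $H$. These events concern the thresholds of different nodes, so they are independent.

Fix an unseeded node $i$ and write $B=B_i(H)$ and $C=C_i(H)$. For $Y\subseteq N(i)$, let $x(Y)$ be the vector whose coordinate $s$ is the weight of the nodes of $Y$ that adopt $s$ in $H$.

Suppose that $H(i)=(r,t)$. For $s<t$, coordinate $s$ of $x(B)$ counts the adoptions of $s$ up to round $r-1$. For $s\ge t$, it counts those up to round $r-2$. The vector $x(C)$ counts in addition the adoptions of $t$ in round $r-1$.

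Thus $\theta(i,\cdot)>x(B)$ says that $i$ adopts nothing before round $r$ and no product $s<t$ in round $r$. Given this, $i$ adopts $t$ in round $r$ iff $\theta(i,\cdot)>x(C)$ fails. By $\ell_1$-symmetry, the probability of the response $(r,t)$ is
$$\varphi_i(w_i(B))-\varphi_i(w_i(C)).$$
If $H(i)=\infty$, then $B$ is the set of all adopting neighbours, and the probability of this response is $\varphi_i(w_i(B))$.

In both cases, by (4), the probability equals the total $\lambda_i$-weight of the sets $R_i$ that satisfy (3). The sets $R_i$ of the seeds are unconstrained and contribute the factor $1$. Multiplying over all nodes proves the lemma. □

Since weights can be negative, an inequality that holds in each live-edge graph need not survive summation. The next lemma shows that it does when it involves few runs.

**Lemma 3.4.** *Suppose that all $\varphi_i$ are $q$-monotone, and let $X^1,\dots,X^q$ be seedings. Let $\mathcal E$ be a set of live-edge graphs such that membership of $R$ in $\mathcal E$ depends only on $H^R_{X^1},\dots,H^R_{X^q}$. Then $\lambda(\mathcal E)\ge0$.*

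**Proof.** By additivity we may assume that $\mathcal E$ is the set of all $R$ that yield $q$ given histories, and that it is nonempty. By (3), $\mathcal E$ is a product over the nodes. The factor of node $i$ has the form
$$\{T\subseteq N(i): T\cap Y=\emptyset,\ T\cap Y_1\ne\emptyset,\dots,T\cap Y_j\ne\emptyset\},\qquad j\le q.$$
It suffices to show that such a set has nonnegative $\lambda_i$-weight.

Order $N(i)$, and partition the set according to the first elements of $T\cap Y_1,\dots,T\cap Y_j$. Each nonempty part has the form $\{T:T\cap Y'=\emptyset,\ Q\subseteq T\}$, where $Y'$ and $Q$ are disjoint and $|Q|\le q$. By (4) and inclusion–exclusion, its weight is
$$\sum_{I\subseteq Q}(-1)^{|I|}\,\varphi_i\big(w_i(Y')+w_i(I)\big). \tag{5}$$
This is nonnegative by (1). □

**Proof of Theorem 3.1.** Fix a node $i$. Let $\mathcal E_S$ be the set of those $R$ for which $i$ adopts $t$ in $H^R_{X+S}$. In (2) the pairs that belong to the rivals of $t$ do not depend on $S$. Moreover,
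$$d_R(X_t\cup S\cup S',i)=\min\{d_R(X_t\cup S,i),\ d_R(X_t\cup S',i)\}.$$
Hence
$$\mathcal E_{S\cup S'}=\mathcal E_S\cup\mathcal E_{S'}. \tag{6}$$

By Lemma 3.3, $f(S)=\lambda(\mathcal E_S)$ is the probability that $i$ adopts $t$ in the run from $X+S$. Write $S+u$ for $S\cup\{u\}$. From (6) we get
$$f(S+u)-f(S)=\lambda(\mathcal E_{S+u}\setminus\mathcal E_S),$$
$$f(S+u)+f(S+v)-f(S)-f(S+u+v)=\lambda\big((\mathcal E_{S+u}\cap\mathcal E_{S+v})\setminus\mathcal E_S\big).$$
The first set is determined by two histories and the second by three. By Lemmas 3.2 and 3.4, $f$ is nondecreasing, and under the assumption of (ii) it is submodular.

Now let $s\ne t$. Node $i$ adopts $s$ in $H^R_{X+S}$ iff $R\notin\mathcal E_S$ and the least pair among the rivals of $t$ exists and belongs to $s$. The latter condition does not depend on $S$. So the sets of those $R$ for which $i$ does *not* adopt $s$ also satisfy (6), and the same argument applies to them. Summing over $i$ completes the proof. □

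The negative weights cannot be avoided. Take the law of Example 2.2(c) with a non-integer $p$, and a node $i$ with $q=\lceil p\rceil+1$ neighbours of positive weight. Then $(-1)^q\varphi^{(q)}<0$ on $[0,1)$, so $\lambda_i(N(i))<0$ by (5).

**Corollary 3.5.** *Under the assumptions of Theorem 3.1(ii), and given samples of the thresholds, SEEDING$(t)$ has a randomized polynomial time $(1-1/e-\varepsilon)$-approximation for every $t$ and every $\varepsilon>0$.*

**Proof.** The greedy algorithm approximates the maximum of a nonnegative, nondecreasing submodular function under a cardinality constraint within $1-1/e$ [16]. Estimating the spread from polynomially many simulated runs loses only $\varepsilon$, with high probability [10, 11]. □

We also obtain a bound for the game in which each firm $t$ selects a set $X_t$ within its own budget and receives $\sigma_t(X)$. The argument is that of Vetta [19], which was applied to the cascade model in [2].

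**Corollary 3.6.** *If all nodes have $\ell_1$-symmetric laws, then in every mixed Nash equilibrium the expected total number of adopters is at least half of the largest one attainable within the budgets.*

**Proof.** Let $f(A)$ be the spread of product $1$ from the seed set $A$ when no other product has seeds. By (2) and Lemma 3.3, $\sum_t\sigma_t(X)=f(\bigcup_tX_t)$. By Lemma 3.2 the functions $Y\mapsto1-\varphi_i(w_i(Y))$ are nondecreasing and submodular. By the theorem of Mossel and Roch [15], so is $f$.

Let $O$ be an optimal seeding. Given $X$, put $A=\bigcup_sX_s$ and $A_t=\bigcup_{s\ne t}X_s$. If firm $t$ deviates to $O_t$, its rivals together receive at most $f(A_t)$, by Theorem 3.1(i). So $t$ receives at least
$$f(A_t\cup O_t)-f(A_t)\ \ge\ f(A\cup O_t)-f(A).$$
The sum of the right-hand sides over $t$ is at least $f(\bigcup_tO_t)-f(A)$. In an equilibrium no deviation is profitable, so $\mathbb E f(A)\ge f(\bigcup_tO_t)-\mathbb E f(A)$. □

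## 4 Submodular laws

We now show that Theorem 3.1 accounts for all cases of submodularity. Call a law **submodular** if $S\mapsto\sigma_t(X+S)$ is submodular on the sets of unseeded nodes for every product $t$, every seeding $X$ and every network in which all nodes have this law.

**Theorem 4.1.**

*(i) For $k\ge3$, a law is submodular iff it is $\ell_1$-symmetric.*

*(ii) For $k=2$, a law is submodular iff it is $\ell_1$-symmetric and its generator is 3-monotone.*

**Proof.**

$(\Leftarrow)$ This is Theorem 3.1.

$(\Rightarrow)$ Suppose that the law is submodular. Then the probability that any given node $v$ adopts $t$ is submodular as well. To see this, attach $Q$ copies to $v$, divide the spread by $Q$, and let $Q$ tend to infinity. Below we use a seed $z_c$ of each product $c$.

*Step 1. An inequality for the survival function.* Fix products $s\ne t$, a vector $x\ge0$ and numbers $w,w'\ge0$ with $|x|+w+w'\le1$. Let $v$ have the following neighbours:

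- for each product $c$, the seed $z_c$, with weight $x_c$;
- a copy $u$ of $z_s$, with weight $w$;
- a copy of a copy of a node $y$, with weight $w'$, where $y$ has no neighbours.

We consider seeding $u$ and $y$ with $t$. In round $2$ the exposure of $v$ is $x+we_t$ if $u$ is seeded, and $x+we_s$ otherwise. Seeding $y$ has no effect on $v$ before round $3$, when it adds $w'e_t$ to the exposure. The gain from seeding $y$ cannot increase when $u$ is seeded, so
$$\bar F(x+we_t)-\bar F(x+we_t+w'e_t)\ \le\ \bar F(x+we_s)-\bar F(x+we_s+w'e_t). \tag{7}$$

Put $\Delta(x)=\bar F(x+we_t)-\bar F(x+we_s)$. Then (7) reads $\Delta(x)\le\Delta(x+w'e_t)$. Exchanging $s$ and $t$ changes the sign of $\Delta$. We therefore obtain
$$\Delta(x+w'e_s)\ \le\ \Delta(x)\ \le\ \Delta(x+w'e_t). \tag{8}$$

*Step 2. If $|\xi|=1$, then $\bar F(\xi)=0$.* We use induction on the number of positive coordinates of $\xi$. If there is only one, the claim holds because thresholds are at most $1$.

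Otherwise choose $s\neq t$ with $w=\xi_t>0$ and $w'=\xi_s>0$, and let $x=\xi-we_t-w'e_s$. By the induction hypothesis, $\bar F$ vanishes at $x+(w+w')e_s$ and at $x+(w+w')e_t$. So (8) gives
$$\bar F(\xi)=\Delta(x+w'e_s)\ \le\ \Delta(x+w'e_t)=-\bar F(x+w'e_t+we_s)\ \le\ 0.$$

*Step 3. The law is $\ell_1$-symmetric.* Let $|x|+w\le1$ and apply (8) with $w'=1-|x|-w$. By Step 2 both outer terms vanish. Hence $\bar F(x+we_t)=\bar F(x+we_s)$.

Moving all weight to the first coordinate, we get $\bar F(x)=\bar F(|x|e_1)$ whenever $|x|\le1$. For $|x|\ge1$ we have $\bar F(x)=0$, by Step 2 and because $\bar F$ is nonincreasing. So the law has a generator $\varphi$, and $\varphi(1)=0$.

*Step 4. The generator is 3-monotone.* By Lemma 3.2 it remains to prove (1) for $j=3$. Let $a+w_1+w_2+w_3\le1$. Let $v$ have the following neighbours:

- the seed $z_t$, with weight $a$;
- three copies $u_0,u_1,u_2$ of a copy of $z_t$, with weights $1-a-w_1-w_2-w_3$, $w_1$ and $w_2$;
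- a copy of $z_s$, with weight $w_3$.

Seed with $t$ the nodes $u_l$ for $l\in I\subseteq\{1,2\}$, and put $a_I=a+\sum_{l\in I}w_l$. The exposure of $v$ is $a_Ie_t$ in round $1$ and $a_Ie_t+w_3e_s$ in round $2$. In round $3$ only coordinate $t$ grows, and the total reaches $1$.

Since $\varphi(1)=0$, node $v$ almost surely adopts $t$ unless it adopts $s$ in round $2$. So it adopts $t$ with probability $1-\varphi(a_I)+\varphi(a_I+w_3)$. Submodularity of this expression in $I$ is precisely (1) for $j=3$. □

For an illustration, take two independent uniform thresholds, $x=\frac13e_t$ and $w=w'=\frac13$. The left-hand side of (7) is $\frac13$ and the right-hand side is $\frac29$. So the seeds $u$ and $y$ reinforce each other.

## 5 Uniform thresholds

We turn to approximability. The most direct extensions of [10] are those in which each product on its own follows the linear threshold model. We classify all of them.

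**Theorem 5.1.** *Fix a law in which each coordinate is uniform on $(0,1]$, and let all nodes have this law. Fix a product $t$ and $\varepsilon>0$.*

*(i) If $\theta_s=1-\theta_t$ almost surely for every $s\ne t$, then SEEDING$(t)$ has a randomized polynomial time $(1-1/e-\varepsilon)$-approximation.*

*(ii) Otherwise SEEDING$(t)$ is NP-hard to approximate within $n^{1/5-\varepsilon}$, even in equitable acyclic networks.*

For $k\ge3$ case (i) cannot hold for all products, since $\theta_2=\theta_3=1-\theta_1$ contradicts $\theta_2+\theta_3=1$. So among the laws with uniform coordinates, Example 2.2(b) is the only one for which no product falls under case (ii).

We first describe the gadget used for (ii). Choose $s\ne t$ such that $\theta_s+\theta_t$ is not almost surely $1$. Its mean is $1$, so it is smaller than $1$ with positive probability. Hence there are positive integers $a,b$ such that
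$$\kappa=\Pr\Big[\theta_s\le\frac a{a+b},\ \theta_t\le\frac b{a+b}\Big]>0.$$

In the rest of this section the constructed networks are equitable and acyclic, and only $s$ and $t$ have seeds. The thresholds of a node are then independent of the behaviour of its neighbours. So, given this behaviour, an unseeded node has the following two properties.

- **(U1)** It adopts a product $c$ with probability at most the fraction of its neighbours that adopt $c$.
- **(U2)** If no neighbour adopts a product other than $c$ by round $r$, then it adopts $c$ by round $r+1$ with probability equal to the fraction of its neighbours that adopt $c$ by round $r$.

A **mixer** has layers $0,\dots,L$, each with $W$ nodes. Every node $v$ of layer $\ell+1$ has two **samplers** $v'$ and $v''$ of its own. The neighbours of a sampler are all the nodes of layer $\ell$. The neighbours of $v$ are $a$ copies of $v'$ and $b$ copies of $v''$.

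The next lemma says that in a mixer a small early presence of one product eliminates the other.

**Lemma 5.2.** *Let $\{c,c'\}=\{s,t\}$, and consider a mixer with no seeds beyond layer $0$. Fix the behaviour of layer $0$. Suppose that by round $r$ a fraction $x_0>0$ of it has adopted $c$ and none of it has adopted $c'$. Then the probability that some node of layer $L$ ever adopts $c'$ is at most*
$$We^{-\kappa x_0L/2}+\frac{4L}{Wx_0}.$$

**Proof.** Assume that $c=s$. For $c=t$, exchange the roles of $v'$ and $v''$.

Give the nodes of layer $\ell$ the deadline $r+3\ell$, and the samplers that read layer $\ell$ the deadline $r+3\ell+1$. None of these nodes adopts $t$ by its deadline. Call such a node *early* if it adopts $s$ by its deadline. Let $x_\ell$ be the fraction of early nodes in layer $\ell$, and let $y_\ell$ be the fraction that ever adopt $t$.

Condition on the behaviour of all nodes up to layer $\ell$. The samplers that read this layer are then independent and identically distributed. By (U2) each is early with probability $x_\ell$. By (U1) each adopts $t$ with some probability $y\le y_\ell$.

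Applying (U2) again, the nodes of layer $\ell+1$ are early independently with probability $x_\ell$. So $(x_\ell)$ is a martingale, and $\operatorname{Var}x_L\le Lx_0/W$. Let $I_\ell$ be the indicator of the event that $x_j\ge x_0/2$ for all $j<\ell$. Kolmogorov's maximal inequality for martingales gives
$$\Pr[I_L=0]\le\frac{4L}{Wx_0}. \tag{9}$$

Consider now a node $v$ of layer $\ell+1$. If $v'$ is early and $v''$ adopts $t$, then $v$ can adopt $t$ only when $\theta(v,t)\le b/(a+b)$ and $\theta(v,s)>a/(a+b)$. This has probability $b/(a+b)-\kappa$, which improves the bound (U1) by $\kappa$. This case occurs with probability $x_\ell y$. Using (U1) in the other cases, we see that $v$ adopts $t$ with probability at most
$$y-\kappa x_\ell y\ \le\ (1-\kappa x_\ell)y_\ell.$$

It follows that $\mathbb E[y_{\ell+1}I_{\ell+1}]\le(1-\kappa x_0/2)\,\mathbb E[y_\ell I_\ell]$, and hence $\mathbb E[y_LI_L]\le e^{-\kappa x_0L/2}$. A positive $y_L$ is at least $1/W$. So the lemma follows from Markov's inequality and (9). □

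**Proof of Theorem 5.1.**

$(i)$ Almost surely no threshold $\theta(i,t)$ equals one of the finitely many numbers $w_i(Y)$. Suppose that an unseeded node $i$ adopts $s\ne t$. Then its neighbours that adopt $s$ have weight at least $1-\theta(i,t)$. So those that ever adopt $t$ have weight at most $\theta(i,t)$, and hence less than $\theta(i,t)$.

Thus no rival takes an unseeded node whose threshold for $t$ is ever reached. Consequently $t$ spreads as in the linear threshold model, on the graph from which the nodes that adopt a rival in round $0$ are deleted. The algorithm of [10] applies.

$(ii)$ We reduce from VERTEX COVER. Let $\Gamma$ be a graph with $m$ edges and no isolated vertices, and let $1\le K<m$ be the budget. Put $M=m(K+1)$ and $g=M^d$, where the integer constant $d$ is chosen below. Further, put
$$D=2Mg,\qquad\Lambda=\lceil\ln^2D\rceil,\qquad L=\Lambda D,\qquad W=4\Lambda D^3.$$
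We may assume that $m$ is large. Then for every $x_0\ge1/D$ the bound of Lemma 5.2 is at most $We^{-\kappa\Lambda/2}+1/D\le2/D$.

The given seeding consists of a seed $z_s$ of $s$ and a seed $z_t$ of $t$. Each vertex $u$ of $\Gamma$ is represented by a copy of $z_s$, also called $u$. Next come $M$ **stages** in series, $K+1$ of them for each edge of $\Gamma$. A stage for the edge $uv$ has three parts.

- A *test mixer*. Its layer $0$ consists of $W/2$ copies of $u$ and $W/2$ copies of $v$.
- $W-W/D$ *delay lines*, each a chain of $3L+3$ successive copies. They are attached to distinct output nodes of the previous stage. In the first stage they are all attached to $z_t$.
- A *main mixer*. Its layer $0$ consists of the ends of the delay lines and $W/D$ nodes of the last layer of the test mixer. Its last layer is the *output* of the stage.

Let $Z=O(MLW)$ be the number of nodes so far. Finally, attach $\lceil gZ/W\rceil$ copies to each output node of the last stage. The total number $Q$ of these copies satisfies $gZ\le Q\le2gZ$.

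Suppose first that the seed set $S$ is a vertex cover of $\Gamma$. By round $1$, at least half of layer $0$ of each test mixer has adopted $t$, and none of it has adopted $s$. By Lemma 5.2, with probability at least $1-2M/D\ge\frac12$, product $s$ reaches the last layer of no test mixer.

Condition on thresholds in the test mixers for which this happens. Then $s$ occurs in no delay line and in no main mixer. By (U2), all output nodes of stage $j$ adopt $t$ with the same probability $p_j$, and $p_j\ge(1-1/D)p_{j-1}$, where $p_0=1$. So $p_M\ge1-M/D\ge\frac12$, and the spread of $t$ is at least $Q/4$.

Suppose now that $S$ is any set of at most $K$ nodes that contains no vertex cover. Take an edge $uv$ with $u,v\notin S$. One of its $K+1$ stages contains no seed. The whole test mixer of this stage adopts $s$, and its last layer does so in round $3L+2$. The ends of the delay lines adopt nothing before round $3L+3$. So Lemma 5.2 applies to the main mixer, with $c=s$ and $x_0=1/D$. Hence the expected fraction of its output that adopts $t$ is at most $2/D$.

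Consider a later stage. Its test mixer contributes at most $W/D$ adopters of $t$ to layer $0$ of its main mixer. Along the delay lines and the layers of the main mixer, by (U1), the expected number of adopters of $t$ grows only through seeds, and by at most one per seed. So the expected fraction of the last output that adopts $t$ is at most
$$\frac2D+\frac MD+\frac KW\ \le\ \frac{M+3}D\ \le\ \frac2g.$$
The spread of $t$ is therefore at most $Z+K+2Q/g\le4Q/g$.

Thus, when $\Gamma$ has a vertex cover of size at most $K$, any approximation with ratio better than $g/16$ returns a set that contains one. Since
$$n\le3gZ=O\big((Mg)^5\log^4(Mg)\big),$$
a sufficiently large constant $d$ gives $g/16>n^{1/5-\varepsilon}$. □

## 6 Closed classes of laws

In a real population the nodes have different laws, so we finally consider classes of laws. We require two closure properties. The first allows for customers who are easier to persuade. The second allows for customers who have already resisted some exposure.

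**Definition 6.1.** A class of laws is **closed** if, along with the law of $\theta$, it contains

- the law of $\theta/2$;
- the law of $\theta-x$ conditioned on $\theta>x$, for each $x\ge0$ with $\bar F(x)>0$. □

For example, the laws with independent coordinates that are uniform on intervals $(0,c_t]$, with $c_t\le 1$, form a closed class. So do the $\ell_1$-symmetric laws, since the two operations turn a generator $\varphi(a)$ into $\varphi(2a)$ and $\varphi(|x|+a)/\varphi(|x|)$.

**Theorem 6.2.** *Let $k\ge3$ and $\varepsilon>0$. Consider the networks whose nodes have laws from a closed class $\mathcal M$.*

*(i) If all laws in $\mathcal M$ are $\ell_1$-symmetric, then, given samples of the thresholds, SEEDING$(t)$ has a randomized polynomial time $(1-1/e-\varepsilon)$-approximation for every $t$.*

*(ii) Otherwise, for some $t$, SEEDING$(t)$ is NP-hard to approximate within $n^{1-\varepsilon}$, even in acyclic networks in which all nodes have the same law. This part also holds for $k=2$.*

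Part (ii) rests on the following lemma, which amplifies an arbitrarily small disadvantage of a product.

**Lemma 6.3.** *Let all nodes have a fixed law on $(0,\frac12]^k$ such that $\Pr[\theta_t\le w]<\Pr[\theta_s\le w]$ for some $s$ and $w$. Then for every $\varepsilon>0$, SEEDING$(t)$ is NP-hard to approximate within $n^{1-\varepsilon}$ in acyclic networks.*

**Proof.** Necessarily $w<\frac12$. By right-continuity we may take $w$ rational. Put $\alpha=\Pr[\theta_t\le w]$ and $\beta=\Pr[\theta_s\le w]$. Edges have weight $\frac12$ unless stated otherwise. If the tail of an edge of weight $\frac12$ adopts in round $r$, then its head has adopted some product by round $r+1$.

Take an instance $\Gamma,K$ of VERTEX COVER as in Section 5, and let $M=m(K+1)$. Put $h=\lceil d\log_2M\rceil$ for a large constant $d$, and $W=2^h$. Let $L$ be the least positive integer with $(\alpha/\beta)^L\le1/(16h)$, and let $q=\lceil3h\beta^{-L}\rceil$. Then $L=O(\log h)$ and $q=h^{O(1)}$.

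A **valve** is attached to an input node. It consists of $q$ disjoint paths and a chain $y_1\to\dots\to y_q$. Each path leaves the input, has $L$ new nodes, and has edges of weight $w$. The end of the $j$th path has an edge to $y_j$. The output of the valve is $y_q$.

Call a valve *$c$-open* if on one of its paths all $L$ thresholds for product $c$ are at most $w$. Since $3h\beta^{-L}\le q\le4h\beta^{-L}$, we have
$$\Pr[t\text{-open}]\le q\alpha^L\le\tfrac14,\qquad\Pr[\text{not }s\text{-open}]\le e^{-q\beta^L}\le W^{-3}.$$
In a valve without seeds only the product $c$ of the input can occur. The output adopts it iff the valve is $c$-open, and then it does so within $L+q$ rounds of the input.

The network consists of the following parts.

- A seed $z_s$ of $s$ and a seed $z_t$ of $t$.
- A node for each vertex of $\Gamma$, with an edge from $z_s$.
- A node for each edge of $\Gamma$, with edges from the nodes of its two endpoints.
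- For each edge of $\Gamma$, $K+1$ complete binary trees of depth $h$ rooted at its node. Every tree edge is replaced by a valve directed away from the root. This gives $M$ trees, each with $W$ leaves.
- A *main path* of $MW$ nodes that leaves $z_t$, divided into $W$ blocks of $M$ nodes. Leaf $j$ of tree $i$ has an edge to node $i$ of block $j$.

So $n\le MWh^{O(1)}$.

If $S$ is a vertex cover, then all edge nodes adopt $t$ in round $1$. Product $s$ does not get past the vertex nodes, and the whole main path adopts $t$. So the spread of $t$ is at least $MW$.

Say that a set $S$ *touches* an edge of $\Gamma$ if it contains the node of this edge or of one of its endpoints. A set of at most $K$ nodes that touches all edges yields a vertex cover of size at most $K$. Suppose now that $|S|\le K$ and that some edge is untouched. We bound the spread of $t$.

We begin with the trees. Call their roots and the outputs of their valves *junctions*, counting a root once for each of its trees. Let $J$ be the number of junctions that adopt $t$. Call a junction a *source* if it is a root or the output of a valve that contains a seed. There are at most $M+K$ sources.

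Each junction that adopts $t$ is reached from a source through a possibly empty sequence of $t$-open valves. Different valves are open independently, so
$$\mathbb EJ\le(M+K)\sum_{j\ge0}2^j4^{-j}\le4M.$$
A valve contains an adopter of $t$ only if it contains a seed or its input adopts $t$. So the valves contain at most $q(L+1)(K+2J)$ adopters of $t$.

Next we consider the main path. The node of the untouched edge adopts $s$ in round $2$, and one of its trees contains no seed. This tree has fewer than $2W$ valves, so with probability at least $1-1/W$ all of them are $s$-open. In that case its leaves adopt by round $2+h(L+q)$. They have edges to every $M$th node of the main path. Hence all nodes of the main path have adopted some product by round $\tau=3+h(L+q)+M$.

An adopter of $t$ on the main path can then be traced back along the path, in at most $\tau$ steps, to $z_t$, to a seed, or to a node whose leaf adopted $t$. So the main path has at most $(\tau+1)(1+K+J)$ adopters of $t$. The remaining event, of probability at most $1/W$, adds at most $M$ to their expected number.

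There are only $O(m)$ other nodes. Altogether the spread of $t$ is at most $M^2h^{O(1)}$. So the ratio between the two cases is at least $W/(Mh^{O(1)})$. For a sufficiently large constant $d$ and large $m$, this exceeds $n^{1-\varepsilon}$. □

**Proof of Theorem 6.2.** Part (i) is Corollary 3.5.

For (ii), take a law in $\mathcal M$ that is not $\ell_1$-symmetric. There are $x$, $w$, $s$ and $t$ with $\bar F(x+we_t)>\bar F(x+we_s)$, since otherwise all weight could be moved to one coordinate without changing $\bar F$. In particular $\bar F(x)>0$.

Let $\theta'$ be distributed as $(\theta-x)/2$ conditioned on $\theta>x$. Its law belongs to $\mathcal M$ and is supported on $(0,\frac12]^k$. Moreover,
$$\Pr[\theta'_t\le w/2]=1-\frac{\bar F(x+we_t)}{\bar F(x)}\ <\ 1-\frac{\bar F(x+we_s)}{\bar F(x)}=\Pr[\theta'_s\le w/2].$$
So Lemma 6.3 applies. □

## 7 Conclusions and future work

For the round-based model of Section 2, we determined the threshold laws under which the submodularity approach of [10] is available to every firm. We also settled whether a constant approximation ratio is possible for each law with uniform coordinates, and whether it is possible for all firms in each closed class of laws on at least three products.

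These results show that it is not enough to know how each product spreads alone. Independent thresholds, a common threshold and the law of Example 2.2(b) all reduce to the linear threshold model in the absence of a rival. Yet the first two make seeding hard to approximate within a polynomial factor, while the third admits the greedy guarantee.

Several questions are not settled here.

**Two products.** Part (i) of Theorem 6.2 extends to $k=2$ when all generators are 3-monotone. For the remaining $\ell_1$-symmetric laws submodularity fails, and we have not treated their approximability.

**Individual laws.** Theorem 4.1 concerns submodularity. We do not claim that every single law that violates it leads to a hard problem. A classification of individual laws with non-uniform coordinates would be of interest, as would the correct exponent in Theorem 5.1.

**Other schedules.** By averaging, Theorem 3.1 remains valid when the order of the products is drawn at random once for the whole network. The model of [1] allows arbitrary sequences of reductions. It is natural to ask which other schedules preserve submodularity.
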